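# Signal-independent finite termination of greedy projection methods on polytopes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy methods for ℓ₁-constrained least squares, and more generally for minimizing a smooth strongly convex function over a polytope, converge linearly at a rate set by a condition number θ of the function and the polytope. We show that the same number bounds the time to exact termination, provided that the subproblems are solved exactly. Wolfe's method reaches the solution within 8Nθ ln(4θ) steps, where N−1 is the dimension of the smallest face containing the solution. No lower bound on the nonzero coefficients, strict complementarity, or rational data is needed. The bound is sharp up to the logarithm when N is at least of order θ, and the fully corrective Frank–Wolfe method obeys it up to one more logarithm. Hence Wolfe's method projects any real vector onto a matroid, matroid intersection, or matching polytope in a number of steps polynomial in the dimension alone. For the look-ahead rule, which maximizes the actual decrease, no bound in terms of N and θ exists, and the logarithm of a pseudo-inverse norm is the additional quantity needed.**

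***Index Terms*—Active set method, finite termination, Frank–Wolfe method, greedy algorithm, ℓ₁-norm minimization, minimum norm point, sparse representation.**

## I. Introduction

Let $y\in\mathbb R^n$ be a signal and $\Phi=[\phi_1\cdots\phi_m]$ a dictionary with unit columns. One way to represent $y$ sparsely is to solve

$$\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|\Phi\alpha-y\|\le\delta,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Another is to add columns one at a time and refit. The orthogonal greedy algorithm (OGA) adds the column most correlated with the residual. The stepwise projection algorithm (SPA) looks ahead and adds the column that reduces the residual most.

Building on [1], Tseng [2] showed that both algorithms stop after as many steps as the underlying representation has nonzeros. This requires small coherence, a tolerance no smaller than the noise, and sufficiently large nonzero coefficients. For a tolerance below the noise, his error bound for (1) involves

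$$L_k:=\max_{\operatorname{rank}\Phi_{\mathcal K}=|\mathcal K|\le k}\|\Phi_{\mathcal K}^{+}\|_{2,1},\tag{2}$$

where $^+$ denotes the pseudo-inverse and $\|B\|_{2,1}:=\max_{\|d\|=1}\|Bd\|_1$.

The convex and greedy approaches meet in the problem

$$\min f(x)\quad\text{subject to}\quad x\in P:=\operatorname{conv}\mathcal A,\tag{3}$$

where $\mathcal A\subset\mathbb R^n$ is a finite set of *atoms*. If $f(x)=\|x-y\|^2$ and $\mathcal A=\{\pm t\phi_j\}$, with $t$ the optimal value of (1), then solving (3) solves (1). The counterparts of the OGA for (3) are Wolfe's method [3], whose conic form is the Lawson–Hanson algorithm [4], and the fully corrective Frank–Wolfe method [5]. They terminate on every instance, but they may select many atoms that later prove useless. We ask whether the number of such steps can be bounded without any condition on the signal.

Lacoste-Julien and Jaggi [6] proved that both methods reduce the objective gap by a factor $\varepsilon$ in $O(\theta\ln(1/\varepsilon))$ steps. Here $\theta$ is the condition number of $f$ times the squared ratio of the diameter of $P$ to its pyramidal width. Peña and Rodríguez [7] identified this width with a distance between faces and localized it to the optimal face. For an interior solution, its distance to the boundary plays the same role [8]. These bounds are infinite at $\varepsilon=0$. Bounds for identifying the optimal face depend on a strict complementarity margin [9], and rounding arguments depend on the bit length of $y$.

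For integer submodular functions, Chakrabarty, Jain, and Kothari [10] obtained a pseudo-polynomial bound for minimization by Wolfe's method. De Loera, Haddock, and Rademacher [11] found exponentially long runs for one insertion rule. Disser and Mosis [12] relate Wolfe's method to the simplex method and derive further lower bounds, including one for the Lawson–Hanson algorithm.

In this paper we remove the dependence on $\varepsilon$. Let $f$ be smooth and strongly convex, let subproblems be solved exactly, and let $N-1$ be the dimension of the smallest face containing the solution.

- Wolfe's method terminates within $8N\theta\ln(4\theta)$ steps (Theorem 1). Order $N\theta$ steps can be necessary when $N$ is at least of order $\theta$ (Example 1).
- For least squares over a 0/1 polytope described by inequalities with coefficients in $\{0,\pm1\}$, it takes $O(n^5\ln n)$ steps for every real $y$ (Corollary 1). We also obtain bounds for (1) and for nonnegative least squares (Corollaries 2 and 3).
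- The fully corrective method terminates within $50N\theta\ln(4\theta)\ln(4N\theta)$ steps (Theorem 2).
- The counterpart of the SPA can take arbitrarily many steps in $\mathbb R^4$ with $\theta\le30$ (Example 2). It satisfies a bound in which an analogue of (2) appears under the logarithm (Theorem 3).

We know of no earlier termination bound for the first two methods that is polynomial in $n$ and $\theta$ alone.

Turning geometric progress into a finite bound by fixing variables is a familiar idea [13], [14]. Used directly here, it pays the logarithm of a constant such as (2) for each fixed variable. We instead trace the current active atoms back to the steps at which they entered. The correlation rule places each of them far from the affine hull of its predecessors, and this limits the *total* progress made at all other steps.

## II. Notation, Algorithms, and Widths

Assume $|\mathcal A|\ge2$ and let $D$ be the diameter of $P$. Atoms need not be vertices. We assume that $f$ is differentiable and scaled so that, for some $\kappa\ge1$,

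$$\|z-x\|^2\le f(z)-f(x)-\nabla f(x)^T(z-x)\le\kappa\|z-x\|^2\quad\forall x,z\in\mathbb R^n.\tag{4}$$

For least squares, $\kappa=1$. Let $x^*$ solve (3), let $F$ be the smallest face of $P$ containing $x^*$, and let $N:=\dim F+1$. Define

$$w_{\rm face}:=\min_G\operatorname{dist}\big(G,\operatorname{conv}(\mathcal A\setminus G)\big),$$

where $G$ ranges over the nonempty faces with $G\subseteq F$ and $G\ne P$. The minimum over all nonempty proper faces is the pyramidal width [7]. It is therefore a lower bound on $w_{\rm face}$ that does not depend on $f$.

Let $w_{\rm ball}\ge0$ be the distance from $x^*$ to the relative boundary of $P$, and set

$$w:=\max\{w_{\rm face},w_{\rm ball}\}\le D,\qquad\theta:=\max\{2,\kappa D^2/w^2\},\qquad c:=\sqrt\theta.$$

The three methods share the following outline.

**Greedy projection:**

0. Choose $v_0\in\mathcal A$. Set $x_0=v_0$, $S_0=\{v_0\}$, and $k=0$.
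1. Let $\ell_k(z):=-\nabla f(x_k)^T(z-x_k)$ and $g_k:=\max_{\mathcal A}\ell_k$. If $g_k=0$, stop, since $x_k=x^*$. Otherwise obtain $v_{k+1},x_{k+1},S_{k+1}$ by the chosen rule below, increase $k$, and repeat.

**Wolfe's method.** Let $v_{k+1}\in\mathcal A$ maximize $\ell_k$. Starting from $S=S_k\cup\{v_{k+1}\}$ and $x=x_k$, compute the minimizer $z$ of $f$ on $\operatorname{aff}S$. If all barycentric coordinates of $z$ are positive, set $x_{k+1}=z$ and $S_{k+1}=S$. Otherwise move $x$ to the last point of $[x,z]$ in $\operatorname{conv}S$. Delete from $S$ one or more atoms whose coordinate is zero in $x$ and nonpositive in $z$, and repeat with the new $S$.

**Full correction (FC).** Let $v_{k+1}\in\mathcal A$ maximize $\ell_k$, and let $x_{k+1}$ minimize $f$ on $\operatorname{conv}\{v_0,\dots,v_{k+1}\}$. Let $S_{k+1}$ be any affinely independent subset of these atoms that represents $x_{k+1}$ with positive weights.

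**Stepwise projection (SP).** Choose $v_{k+1}\in\mathcal A$ so that the minimum of $f$ on $\operatorname{conv}(S_k\cup\{v_{k+1}\})$ is least. Let $x_{k+1}$ be the minimizer and $S_{k+1}$ its support.

A *step* is one passage from $x_k$ to $x_{k+1}$. Ties are broken arbitrarily. Under each rule, $f(x_k)$ is nonincreasing, $S_k$ is affinely independent, and $x_k$ has positive weights on $S_k$ and minimizes $f$ on $\operatorname{aff}S_k$. Thus $\ell_k$ vanishes on $\operatorname{aff}S_k$, and $v_{k+1}\notin\operatorname{aff}S_k$.

Let $\eta_k:=\sqrt{f(x_k)-f(x^*)}$. By (4), $\|x_k-x^*\|\le\eta_k$. Suppose $z$ is obtained from $x_k$ by deleting atoms of total weight $\nu<1$ and rescaling the other weights. Then $\ell_k(z)=0$, so

$$\|z-x_k\|\le D\nu,\qquad\sqrt{f(z)-f(x^*)}\le\eta_k+\sqrt\kappa D\nu.\tag{5}$$

The first lemma uses the cancellation argument of [7].

*Lemma 1:*

(a) Let $G\subseteq F$ be a nonempty face. In any convex combination $x$ of atoms, the total weight outside $G$ is at most $\operatorname{dist}(x,\operatorname{aff}G)/w_{\rm face}$.

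(b) Let $T\subseteq\mathcal A$, $x\in\operatorname{conv}T$, and $z\in F$. If $\ell$ is affine and vanishes on $T$, then $\ell(z)\le(\max_{\mathcal A}\ell)\|z-x\|/w_{\rm face}$.

*Proof:* We use the fact that every $p\in P$ has a representation giving positive weight to all atoms of the smallest face containing $p$.

(a) We may assume $G\ne P$. Let $q\in\operatorname{conv}(\mathcal A\setminus G)$ and $u\in\operatorname{aff}G$. Write $u=(1+s)p-sp'$ with $p,p'\in G$ and $s\ge0$ least possible. Let $H\subseteq G$ be the smallest face containing $p$. If $s>0$, no representation of $p'$ uses an atom of $H$, since cancelling that atom would reduce $s$. Hence $(q+sp')/(1+s)\in\operatorname{conv}(\mathcal A\setminus H)$. Its distance from $p$ is $\|q-u\|/(1+s)$, so $\|q-u\|\ge w_{\rm face}$.

If $x=(1-\nu)p''+\nu q$ with $p''\in G$, then $\operatorname{dist}(x,\operatorname{aff}G)=\nu\operatorname{dist}(q,\operatorname{aff}G)\ge\nu w_{\rm face}$.

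(b) We may assume $z\ne x$. Fix weights $\alpha$ for $x$ supported on $T$, and choose weights $\beta$ for $z$ that minimize $2\tau:=\|\beta-\alpha\|_1$. The positive and negative parts of $(\beta-\alpha)/\tau$ represent points $p\in F$ and $q\in\operatorname{conv}T$ with $z-x=\tau(p-q)$.

No atom in the negative part lies in the smallest face containing $p$. Otherwise a new representation of $p$ would reduce $\|\beta-\alpha\|_1$. Thus $\|p-q\|\ge w_{\rm face}$, and $\ell(z)=\tau\ell(p)$ gives the claim. ∎

The next lemma shows that the width controls the position of the entering atom as well as its correlation.

*Lemma 2:* If $x_k\ne x^*$, then

$$\ell_k(x^*)\le g_k\|x_k-x^*\|/w,\tag{6}$$

$$\text{the weight of }x_k\text{ outside }F\text{ is at most }\eta_k/w.\tag{7}$$

Suppose also that $T:=S_k\cap F\neq\emptyset$ and that $v\in\mathcal A$ maximizes $\ell_k$. Then there are a face $G$ with $T\subseteq G\subseteq F$ and a 1-Lipschitz affine function $\psi$ such that:

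(i) $\psi=0$ on $T$ and $\psi(v)\ge w$;

(ii) $\psi(a)\le0$ for each atom $a\in G$ with $\ell_k(a)\le0$;

(iii) in any convex combination $x$ of atoms, the weight outside $G$ is at most $\operatorname{dist}(x,G)/w$.

*Proof:* First suppose $w=w_{\rm ball}$, so that $F=P$. Take $G=P$, and let $r\ne0$ be the projection of $\nabla\ell_k$ on the direction space of $P$. Then $g_k\ge\ell_k(x^*)+w\|r\|\ge w\|r\|$. All claims follow with $\psi(z)=r^T(z-x_k)/\|r\|$.

Now suppose $w=w_{\rm face}$. Lemma 1 gives (6) and (7). Let $G$ be the smallest face containing $T$, so that (iii) also follows from Lemma 1. If $v\notin G$, then $\operatorname{dist}(v,\operatorname{aff}G)\ge w$ by Lemma 1(a), and we can choose $\psi$ vanishing on $G$.

If $v\in G$, let $r\ne0$ be the projection of $\nabla\ell_k$ on the direction space of $G$. The barycenter $\bar x$ of $T$ lies in the relative interior of $G$. Lemma 1(b), applied to $\bar x$ and $\bar x+sr$ for small $s>0$, gives $g_k\ge w\|r\|$. The function $\psi(z)=r^T(z-\bar x)/\|r\|$ equals $\ell_k/\|r\|$ on $G$, so (i) and (ii) hold. ∎

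Call a step *full* if $f(x_{k+1})$ is at most the minimum of $f$ on the segment from $x_k$ to some atom maximizing $\ell_k$. The following is the usual linear convergence argument; see [6], [10].

*Lemma 3:* All steps of FC and SP are full, as is every step of Wolfe's method with $|S_{k+1}|\ge|S_k|$. If (6) holds, a full step satisfies

$$\eta_{k+1}^2\le\min\{\kappa D^2,\ (1-1/\theta)\eta_k^2\}.$$

*Proof:* Fullness is immediate except for a Wolfe step that deletes exactly one atom $a$. In that case, the minimizer $z$ on $\operatorname{aff}(S_k\cup\{v_{k+1}\})$ has nonpositive $a$-coordinate. For any $x\in\operatorname{conv}(S_k\cup\{v_{k+1}\})$, the segment $[x,z]$ therefore meets $\operatorname{aff}S_{k+1}$. Since $f\le f(x)$ on that segment, $f(x_{k+1})\le f(x)$.

With $d=\|x_k-x^*\|$, (4) and (6) give

$$\eta_k^2\le\ell_k(x^*)-d^2\le\min\{g_k,\ g_k^2/(4w^2)\}.$$

A full step has $\eta_{k+1}^2\le\eta_k^2-\tau g_k+\kappa D^2\tau^2$ for all $\tau\in[0,1]$. Taking $\tau=1$ proves the first bound. Taking $\tau=\min\{1,g_k/(2\kappa D^2)\}$ gives a decrease of at least $\min\{g_k/2,g_k^2/(4\kappa D^2)\}\ge\eta_k^2/\theta$. ∎

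## III. Exact Representation from Wolfe's Method

The next lemma contains the main argument. In it, $F$ may be any face containing $x^*$ and $w$ any number in $(0,D]$, with $N,\theta,c$ defined from them as before.

*Lemma 4:* Consider a run of Wolfe's method or SP in which (6) and (7) hold at every nonoptimal iterate. Suppose that, for some $0<\omega\le w$,

$$\operatorname{dist}\big(v_{k+1},\operatorname{aff}(S_k\cap F)\big)\ge\omega\quad\text{whenever }S_k\cap F\ne\emptyset.\tag{8}$$

Then the run has at most $8N\theta\ln\Gamma$ steps, where $\Gamma:=4\theta w/\omega$.

*Proof:* Fix $K\ge1$ with $\eta_K>0$. For each $s\in S_K\cap F$, consider the least $k$ such that $s$ belongs to all of $S_k,\dots,S_K$. Then $s=v_k$, so these times are distinct. List the atoms as $s_1,\dots,s_t$, with times $k_1<\dots<k_t$. Affine independence gives $t\le N$.

Let $\alpha_i$ be the weight of $s_i$ in $x_K$, and define

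$$\nu_i:=1-\sum_{l\le i}\alpha_l,\qquad B_i:=\eta_K+\sqrt\kappa D\nu_i,\qquad0\le i\le t.$$

By (7),

$$B_t\le(1+c)\eta_K\le\sqrt\Gamma\,\eta_K.\tag{9}$$

Keeping only $s_1,\dots,s_i$ in $x_K$ and rescaling gives a point of $\operatorname{aff}S_{k_i}$. Since $x_{k_i}$ minimizes $f$ on that set, (5) yields

$$\eta_{k_i}\le B_i,\qquad1\le i\le t.\tag{10}$$

We next bound $\alpha_i$ from above. Suppose $k_i\ge1$ and put $k=k_i-1$. We claim that

$$\omega\alpha_i\le(c+2)\eta_k+B_i.\tag{11}$$

If $S_k\cap F=\emptyset$, then (7) gives $\eta_k\ge w\ge\omega\alpha_i$. Otherwise (8) provides a 1-Lipschitz affine $\psi$ that vanishes on $S_k\cap F$ and has $\psi(s_i)\ge\omega$. It vanishes at $s_1,\dots,s_{i-1}$, and $|\psi|\le D$ on $P$. Hence, using (7),

$$\omega\alpha_i-D\nu_i\le\psi(x_K)\le\psi(x_k)+\|x_K-x_k\|\le D\eta_k/w+2\eta_k.$$

This proves (11).

Write $\rho_k:=\eta_{k-1}/\eta_k\ge1$. By (10) and (11), $\omega\alpha_i\le(c+3)\rho_{k_i}B_i$. Since $\sqrt\kappa D\le cw$ and $c^2+3c+1\le4c^2$,

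$$B_{i-1}=B_i+\sqrt\kappa D\alpha_i\le\Gamma\rho_{k_i}B_i.\tag{12}$$

Let $j$ be the number of indices $i$ with $k_i\le1$. Then $\eta_1\le B_j$. For $j\ge1$ this follows from (10). For $j=0$ it follows from Lemma 3, because the first step is full. Multiplying (12) over $i>j$ and using (9), we obtain

$$\prod_{k=2}^K\rho_k=\frac{\eta_1}{\eta_K}\le\Gamma^{N+1/2}\prod_{i>j}\rho_{k_i}.$$

The factors $\rho_{k_i}$, which can be arbitrarily large, now cancel:

$$\prod_{\substack{2\le k\le K\\k\notin\{k_1,\dots,k_t\}}}\rho_k\le\Gamma^{N+1/2}.\tag{13}$$

A step increases $|S_k|$ by at most one, and a step that is not full decreases it. Since $|S_K|\ge|S_0|$, at least $K/2$ of the first $K$ steps are full. By Lemma 3, at least $K/2-N-1$ factors in (13) are therefore at least $e^{1/(2\theta)}$. Thus

$$K+1\le2N+3+(4N+2)\theta\ln\Gamma\le8N\theta\ln\Gamma,$$

where the last inequality uses $\theta\ln\Gamma>4$. This holds for every nonoptimal $x_K$ with $K\ge1$, which proves the lemma. ∎

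*Theorem 1:* Under (4), Wolfe's method reaches $x^*$ in at most $8N\theta\ln(4\theta)$ steps.

*Proof:* Lemma 2 gives (6), (7), and (8) with $\omega=w$. Apply Lemma 4. ∎

We comment on Theorem 1 in relation to earlier results.

1. It replaces the factor $\ln(1/\varepsilon)$ in [6] by $N\ln(4\theta)$ and gives zero error. Replacing $N$ by $n+1$ and $w$ by the pyramidal width gives one bound for all $f$ satisfying (4).
2. There are no more deletions than insertions. For quadratic $f$, the total work is therefore one linear optimization over $\mathcal A$ per iterate and at most two linear systems per step on average.
3. If $f(x)=\|x-y\|^2$ with $y\in P$, the output writes $y$ exactly as a convex combination of at most $N$ atoms.

*Corollary 1:* Let $n\ge2$, $\mathcal A\subset\mathbb Z^n$, and $P=\{x\mid Cx\le b\}$, where $C$ is integral with $|C_{ij}|\le\Delta$. Then $\theta\le\kappa n^3\Delta^2D^2$. In particular, if $\mathcal A\subseteq\{0,1\}^n$ and $\Delta=1$, Wolfe's method computes the projection of any $y\in\mathbb R^n$ onto $P$ in $O(n^5\ln n)$ steps.

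*Proof:* For a nonempty proper face $G$, let $u$ be the sum of a maximal linearly independent set of rows of $C$ that are tight on $G$. The maximum of $u^Tx$ over $P$ is attained exactly on $G$. By integrality, every atom outside $G$ falls short of this maximum by at least 1. Hence $w_{\rm face}\ge1/(n^{3/2}\Delta)$, since $\|u\|\le n^{3/2}\Delta$. For 0/1 atoms, $D^2\le n$. ∎

This covers matroid, matroid intersection, and general matching polytopes [15]. It also covers the base polytope of an integer submodular function whose marginal values lie in $[-M,M]$, for which $\Delta=1$ and $D^2\le4nM^2$. Adding a modular function translates that polytope. So the Fujishige–Wolfe algorithm, applied to such a function plus an *arbitrary real* modular function, terminates in $O(n^5M^2\ln(nM))$ steps.

Specialized strongly polynomial algorithms exist for some of these projection problems. Corollary 1 concerns Wolfe's method itself, and it does not settle its complexity for general submodular functions.

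*Corollary 2:* Let $\Phi$ have unit columns and coherence $\mu:=\max_{i\ne j}|\phi_i^T\phi_j|$. Let $f(x)=\|x-y\|^2$ and $\mathcal A=\{\pm t\phi_j\}$ with $t>0$. Suppose $x^*=\Phi\alpha$, where $\|\alpha\|_1=t$ and $\alpha$ has $s$ nonzeros, with $\mu(2s-1)<1$. Then Theorem 1 applies with

$$N=s,\qquad\theta\le\frac{4s}{(1-\mu(2s-1))^2}.$$

*Proof:* Take a subset $\mathcal J$ of the support, of size $k\ge1$. The eigenvalues of $\Phi_{\mathcal J}^T\Phi_{\mathcal J}$ are at least $\lambda:=1-\mu(k-1)$. Let $u:=\Phi_{\mathcal J}(\Phi_{\mathcal J}^T\Phi_{\mathcal J})^{-1}\operatorname{sign}(\alpha_{\mathcal J})$, so that $\|u\|^2\le k/\lambda$.

We have $u^Ta=t$ at the $k$ corresponding signed atoms, and $u^Ta\le t\mu k/\lambda<t$ at all others. These $k$ atoms thus span a simplicial face. Its distance from the hull of the remaining atoms is at least

$$t(\lambda-\mu k)/\sqrt{\lambda k}\ge t(1-\mu(2s-1))/\sqrt s.$$

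These are all the nonempty faces of $F$, and $D=2t$. ∎

*Corollary 3:* If $\Phi$ has unit columns, then for every $y$ the Lawson–Hanson algorithm solves $\min_{\alpha\ge0}\|\Phi\alpha-y\|$ with at most $64(n+1)L_n^2\ln(4L_n)$ column insertions.

*Proof:* Take $t>L_n\|y\|$, $\mathcal A=\{0,t\phi_1,\dots,t\phi_m\}$, and $v_0=0$. Every least squares fit on linearly independent columns has coefficients of $\ell_1$-norm less than $t$. So the origin always has positive weight, and Wolfe's method coincides with the Lawson–Hanson algorithm.

By Carathéodory's theorem, $x^*-x_k$ is a combination of linearly independent columns, with nonnegative coefficients on the inactive ones. These coefficients have $\ell_1$-norm at most $L_n\|x^*-x_k\|$, which gives (6) with $w=t/L_n$. Take $F=P$, so that (7) is trivial. By (2), (8) holds with $\omega=w$. Now apply Lemma 4 with $N\le n+1$ and $\theta\le4L_n^2$. ∎

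The product $N\theta$ in Theorem 1 cannot be reduced in general.

*Example 1:* Let $M\ge1$, $n\ge2M$, $p=n-M$, and $s=M^{-1/2}$. Take an orthonormal basis $e_1,\dots,e_p,u_1,\dots,u_M$. The atoms are

$$0,\qquad b_j=se_j,\qquad a_{ji}=2se_j+u_i\qquad(j\le p,\ i\le M),$$

together with finitely many points of norm $s/4$ whose hull contains the ball of radius $s/5$ about 0. Let $f(x)=\|x-y\|^2$ and $v_0=0$, where $y=\sum_jy_je_j$ and $y_j=\varepsilon100^{-j}$. Choose $\varepsilon>0$ so small that $\|y\|\le s/30$ and the origin keeps positive weight below.

Then $N=n+1$, $1\le D^2\le20$, and $w\ge s/6$. A vertex of $P$ minimizing $u_1^Tx$ has norm $s/4$, which shows that $w\le s/4$. Hence $16M\le\theta\le720M$.

Suppose the active atoms are $0,b_1,\dots,b_{j-1}$ and $i$ of the atoms $a_{j1},\dots,a_{jM}$. Put $\sigma=y_j/(1+4s^2i)\ge y_j/5$. Each of those $i$ atoms has weight $2s\sigma$. The residual $r=y-x$ has $e_j$-component $\sigma$, nonpositive $u$-components, and norm less than $3\sigma$. Its correlations with the atoms are:

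- $2s\sigma$ for each unused $a_{ji'}$;
- $s\sigma$ for $b_j$;
- less than $s\sigma$ for every other atom.

So all $M$ atoms $a_{ji'}$ enter, then $b_j$ enters, and their weights drop to zero. This happens for each $j$, and the run has $p(M+1)\ge N\theta/2880$ steps. Discarded atoms have nonpositive correlation from then on, so FC produces the same iterates.

This example relies on $w_{\rm ball}$. We do not know whether the product is needed when $w$ is replaced by $w_{\rm face}$, or whether the logarithm is needed.

## IV. Exact Representation from Full Correction

In FC, an atom can lose its weight and regain it later without being selected again. The function $\psi$ in the proof of (11) then need not vanish at the older atoms. We show instead that it nearly vanishes at suitably chosen ones. The proof ends with the determinant argument used to bound the eluder dimension of linear functions [16].

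*Theorem 2:* Under (4), FC reaches $x^*$ in at most $50N\theta\ln(4\theta)\ln(4N\theta)$ steps.

*Proof:* Let

$$J:=N\lceil8\ln(4\theta)\rceil,\quad R:=10Nc^3\sqrt J,\quad q:=\lceil2\theta\ln R\rceil,\quad t_j:=1+jq.$$

Since $\theta\ge2$, we have $J+1\le9N\ln(4\theta)$, $J\le9N\theta$, and $q\le5\theta\ln(4N\theta)$. So $t_{J+1}$ is at most the stated bound.

Suppose that the run reaches step $t_{J+1}$ with $x_{t_{J+1}}\ne x^*$, and put $E_j:=\eta_{t_j}$. Lemma 3 gives

$$E_0\le\sqrt\kappa D\le cw,\qquad E_{j+1}\le E_j/R.$$

*Choice of atoms.* Fix $1\le j\le J$. Let $\nu$ be the weight in $x_{t_{j+1}}$ of the atoms not among $v_0,\dots,v_{t_j}$. Then $E_j\le E_{j+1}+\sqrt\kappa D\nu$. This follows from (5) if $\nu<1$, and from $E_j\le\sqrt\kappa D$ if $\nu=1$.

The weight outside $F$ is at most $E_{j+1}/w$, and at most $N$ active atoms lie in $F$. Hence some $s_j=v_{k_j}\in F$, with $t_j<k_j\le t_{j+1}$, has a weight $\beta_j$ in $x_{t_{j+1}}$ satisfying

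$$Ncw\,\beta_j\ge E_j-(1+c)E_{j+1}\ge RE_{j+1}/2.\tag{14}$$

*Near vanishing.* For $1\le i\le J$, put $k=k_i-1\ge t_i$. Since $\eta_k\le E_1<w$, (7) shows that $S_k\cap F\ne\emptyset$. Let $G_i,\psi_i$ be given by Lemma 2 at this iterate with $v=s_i$. Then $\psi_i(s_i)\ge w$ and $|\psi_i|\le D$ on $P$. We claim that

$$|\psi_i(s_j)|\le w/\sqrt J\qquad\forall j<i.\tag{15}$$

Let $x'=x_{t_{j+1}}$, noting that $t_{j+1}\le k$. Let $z$ be obtained from $x_k$ by deleting the atoms outside $F$ and rescaling. Then $z\in G_i$, $\psi_i(z)=0$, and, by (5) and (7),

$$\|x'-z\|\le d:=(2+c)E_{j+1}.$$

By Lemma 2(iii), the weight of $x'$ outside $G_i$ is at most $d/w$. This is less than $\beta_j$ by (14), so $s_j\in G_i$.

Full correction gives $\ell_k\le0$ at every atom of $x'$. By Lemma 2(ii), $\psi_i\le0$ at those of them that lie in $G_i$. Expanding $\psi_i(x')$ therefore yields

$$-d\le\psi_i(x')\le-\beta_j|\psi_i(s_j)|+Dd/w.$$

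Using (14) and $(1+c)(2+c)\le5c^2$, we get $|\psi_i(s_j)|\le(1+c)d/\beta_j\le10Nc^3w/R$. This is (15).

*Dimension count.* Let $V$ be the direction space of $F$, and let $p_j:=(s_j-x^*,D)$, an element of the $N$-dimensional space $V\times\mathbb R$. Then $\|p_j\|^2\le2D^2$. Also $\psi_i(s_j)=u_i^Tp_j$ for vectors $u_i\in V\times\mathbb R$ with $\|u_i\|^2\le2$.

Set $H_i:=w^2I+\sum_{j\le i}p_jp_j^T$. By (15), $u_i^TH_{i-1}u_i\le3w^2$. Since $u_i^Tp_i\ge w$, the Cauchy–Schwarz inequality gives $p_i^TH_{i-1}^{-1}p_i\ge1/3$. Thus $\det H_i\ge\frac43\det H_{i-1}$. Bounding $\det H_J$ by $(\operatorname{tr}H_J/N)^N$ gives

$$(4/3)^{J/N}\le1+2\theta J/N.$$

However, $(4/3)^a/(1+2\theta a)$ is increasing for $a\ge4$. It exceeds 1 at $a=8\ln(4\theta)$, because $X^{2.3}>1+4X\ln X$ for $X=4\theta\ge8$. This is a contradiction. ∎

Corollaries 1 and 2 thus extend to FC with one more logarithmic factor.

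## V. Exact Representation from Stepwise Projection

From any given iterate, SP decreases $f$ at least as much as Wolfe's method does. However, it may select an atom that lies almost in $\operatorname{aff}S_k$, so a constant like (2) is needed. Let $L\ge1$ be the maximum of $\|B^+\|_{2,1}$ over all matrices

$$B=D^{-1}[a_1-a_0\ \cdots\ a_j-a_0]$$

formed from affinely independent atoms $a_0,\dots,a_j$ with $j\ge1$.

*Theorem 3:* Under (4), SP reaches $x^*$ in at most $8N\theta\ln(4\theta L)$ steps.

*Proof:* The set $S_k\cup\{v_{k+1}\}$ is affinely independent. By the definition of $L$, the distance from $v_{k+1}$ to $\operatorname{aff}S_k$ is at least $D/L\ge w/L$. Lemma 2 gives (6) and (7), so Lemma 4 applies with $\omega=w/L$. ∎

For integer atoms, nonzero Gram determinants are at least 1, which gives $L\le(\sqrt nD)^n$. So SP also takes polynomially many steps for least squares on the 0/1 polytopes of Corollary 1. In general, $L$ cannot be removed.

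*Example 2:* Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\zeta=e^{2\pi\mathrm i/3}$, $\xi=e^{2\pi\mathrm i/5}$, and $z_j=(\varepsilon\xi)^j$. Here $1/\varepsilon$ is a sufficiently large fixed integer. For $M\ge6$, the atoms are $(0,\xi^l)$ for $0\le l\le4$, and

$$a_j=\lambda_j(\zeta^j,z_j),\qquad2\le j\le M,$$

where $\lambda_3=\frac12$ and $\lambda_j=1$ otherwise. Let $f(x)=\|x\|^2$ and $v_0=a_2$. All implied constants below are absolute.

As $\varepsilon\to0$, the hull of $a_4,a_5,a_6$ and the five atoms $(0,\xi^l)$ tends to a polytope containing the ball of radius $0.42$ about 0. Hence $x^*=0$, $N=5$, and $\theta\le30$ for every $M$. We show that SP takes at least $M-2$ steps.

Let $j\ge1$, $i\ge j+3$, and $i\equiv j\pmod3$. The plane through $a_{j+1},a_{j+2},a_i$ is a graph over the first complex coordinate, with slope $O(\varepsilon^{j+1})$. Its intercept is

$$\bar z=(z_{j+1}+z_{j+2}+z_i)/\Lambda,$$

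where $\Lambda\in\{3,4\}$ does not depend on $i$. Its point $x$ nearest to 0 therefore lies inside the triangle and satisfies

$$x=(0,\bar z)+O(\varepsilon^{2j+2}),\qquad\|x\|^2=|\bar z|^2+O(\varepsilon^{4j+4}).$$

Consequently,

$$\Lambda^2\|x\|^2=|z_{j+1}+z_{j+2}|^2+O(\varepsilon^{2j+5})+\begin{cases}2\cos(4\pi/5)\,\varepsilon^{2j+4}&\text{if }i=j+3,\\0&\text{if }i>j+3.\end{cases}\tag{16}$$

So $i=j+3$ is the unique best choice in its residue class. For $j\ge2$ we also have

$$a_j^Tx=\lambda_j\Lambda^{-1}\cos(2\pi/5)\,\varepsilon^{2j+1}+O(\varepsilon^{2j+2})>\|x\|^2.$$

Thus $x$ remains the nearest point when $a_j$ is added to the triangle, and $a_j$ receives weight zero.

Now suppose the active set is $\{a_j,a_{j+1},a_{j+2}\}$ with $j+3\le M$. The candidates just considered give distance $O(\varepsilon^{j+1})$. Let $u$ be any other atom, and take a point of $\operatorname{conv}\{a_j,a_{j+1},a_{j+2},u\}$ of norm at most $\varepsilon^j$.

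If $u$ is some $(0,\xi^l)$ or has index below $j$, the second coordinate forces its weight to be $O(\varepsilon)$. Otherwise $a_j$ is the only one of these atoms in its residue class. In both cases, the first coordinate forces the weight of $a_j$ to exceed a positive constant. The second coordinate then has the form $\alpha z_j+\beta\xi^l+O(\varepsilon^{j+1})$, with $\alpha$ bounded below by a positive constant and $\beta\ge0$. Two fifth roots of unity make an angle of at most $4\pi/5$, so its modulus is at least $\alpha\sin(\pi/5)\varepsilon^j-O(\varepsilon^{j+1})$. Hence SP inserts $a_{j+3}$ and deletes $a_j$.

It remains to check the start. As $\varepsilon\to0$, the distance from 0 to $[a_2,a_3]$ tends to $\sqrt{3/28}$, while every other first choice gives at least $1/2$ in the limit. So $S_1=\{a_2,a_3\}$. At the second step, only the atoms $a_i$ with $i\equiv1\pmod3$ give a distance tending to zero, and (16) with $j=1$ selects $a_4$. By induction, $S_k=\{a_k,a_{k+1},a_{k+2}\}$ for $2\le k\le M-2$.

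Finally, $\ln L=O(M)$ for our fixed $\varepsilon$. Indeed, after multiplication by $8\varepsilon^{-2M}$, inner products of atoms are algebraic integers of $\mathbb Q(\zeta,\xi)$ whose conjugates have size $e^{O(M)}$. Taking field norms shows that every nonzero Gram determinant of differences of atoms is at least $e^{-O(M)}$.

On this family, SP therefore takes order $\ln L$ steps, matching Theorem 3. By Theorems 1 and 2, the two correlation-based methods take a number of steps bounded independently of $M$.
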